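# Efficient Deceit: Pareto-Efficient Incentive-Compatible Exploration of Independent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system can persuade myopic users to explore by hiding what it knows. The first-best policy is incentive-compatible only for special priors, and the usual remedies waste time or information. We show that incentives need not cost any Pareto efficiency. Consider any number of independent, explorable arms of uncertain quality, with deterministic or stochastic rewards in $[0,1]$. For every number of agents, there is an incentive-compatible mechanism that no policy, even one that dictates actions, can improve for one agent without hurting another in expectation. Its regret is $F+O(1+\sqrt F)$, where $F$ is the first-best regret, so it is constant for deterministic rewards. If rewards are finite-valued, or deterministic with distinct prior means, the mechanism is exactly first-best for a weighted social welfare. A principal with those weights therefore needs no commitment power. The result extends to some correlated priors but fails for others. The proof uses a fixed point, and its constants depend on the prior and can be exponential in the number of arms.

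**Keywords:** Algorithmic Mechanism Design · Information Design · Multi-Armed Bandits · Pareto Efficiency · Commitment

## 1 Introduction

Online platforms learn from the people they advise. A navigation app discovers that a side street is fast only if some driver takes it. Each driver wants the best route for today, so the app must persuade some of them to explore. It can do this without payments by keeping its data private: a driver who cannot tell an experiment from an informed recommendation may be willing to follow both. Maran, McMahan and Sauerberg [11] call this the *myopic multi-armed bandit problem* (MMAB).

Hiding experiments tends to be wasteful. The independent phases mechanism (IPM) of [11] is incentive-compatible (IC) and has constant regret for deterministic rewards. However, it deliberately forgets some observations, so it can recommend an arm that it has already seen to be inferior. Correcting such a recommendation would help one agent and harm nobody. The same paper asks when incentives are free, and shows that the first-best policy is IC only under strong conditions. These fail, for instance, whenever continuous arms have the same supremum but different means.

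The first-best policy is only one point on a frontier. A principal who could dictate actions would have many efficient ways to trade the welfare of early agents against that of late ones. Do incentives force her off this frontier, or do they only move her along it?

Three properties are at stake: incentive compatibility, Pareto efficiency and low regret. Any two of them are available. A myopic policy with suitable tie-breaking is IC and efficient, but it can herd on a bad arm. The first-best policy is efficient and minimizes regret, but is rarely IC. IPM is IC and has low regret, but is not efficient in general. We show how to obtain all three.

The question also bears on commitment. A principal running IPM often has to postpone an experiment that she would rather perform now, and agents must trust that she will. If a mechanism is optimal for her objective among *all* policies, this temptation disappears.

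### 1.1 Past Work

Kremer et al. [7] and Che and Hörner [4] introduced incentivized exploration. For deterministic rewards, optimal IC mechanisms are known for two arms [7] and for many arms with restricted supports [5]. Constant regret is achieved in [11] for independent arms, and in [10] for finitely many states relative to the best explorable arm.

For stochastic rewards, Mansour et al. [9] hide rare exploration among frequent exploitation. This makes a bandit algorithm IC while multiplying its regret by a prior-dependent constant. Sellke and Slivkins [14] make Thompson sampling IC for independent priors by adding a warm start of prior-dependent length. All of these works assume a committed principal, and none addresses Pareto efficiency. The disclosure policies of Immorlica et al. [6] ask less of the agents, but are still fixed in advance. Chakarov et al. [3] use "Pareto-optimal" in a different sense, for an agent who avoids dominated actions.

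Our method borrows several ideas. Negishi [12] found competitive equilibria by adjusting welfare weights with a fixed-point theorem. Rogoff [13] proposed replacing commitment by a decision maker with a distorted objective. Bandits with general discount sequences are studied in [1]. Lyu [8] applies Lagrangian duality to recommendations of a single product. With two actions, the multipliers of the IC constraints act as welfare weights (compare Observation 1). With three or more they belong to pairs of arms, and that interpretation is lost. Finally, we use two ideas from [11]: comparing an arm with the best of its competitors, and insulating one phase from the next.

### 1.2 Our Contributions

We consider rewards in $[0,1]$ and independent, explorable arms whose mean rewards are uncertain. For every number of agents, we prove that some mechanism has all of the following properties (Theorem 1).

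1. It is IC.
2. It is Pareto efficient among all policies, IC or not.
3. Its regret exceeds the first-best regret $F$ by $O(1+\sqrt F)$.

To our knowledge, no earlier IC mechanism for general independent priors and many arms is efficient with sublinear regret. Nor do we know of a published one whose regret is asymptotic to the first-best regret when the latter is unbounded.

If rewards are finite-valued, or deterministic with distinct prior means, the mechanism maximizes a weighted sum of the agents' rewards. Thus, although the first-best for equal weights is rarely IC, the first-best for suitable unequal weights can always be made IC in these models. A principal with those weights needs no commitment (Corollary 1).

Correlated arms are proposed as future work in [11]. Properties 1–3 also hold for deterministic or Bernoulli rewards under any joint density that is bounded above and away from zero. They cannot hold for all correlated priors: in one three-arm instance an IC mechanism has regret at most $3$, while every efficient IC mechanism has linear regret (Theorem 5).

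Our mechanism is defined by a fixed point, and we give no efficient algorithm for it. Its constants can be exponential in the number of arms, whereas those of [14] are polynomial for many priors.

## 2 Preliminaries

There are $n$ agents and $m\ge2$ arms. Reward distributions $\nu_1,\dots,\nu_m$ on $[0,1]$ are drawn once from a common prior. Given them, the $k$-th pull of arm $j$ returns an independent sample $X_{j,k}\sim\nu_j$. We call $(X_{j,k})_{k\ge1}$ the *tape* of arm $j$. Let $R_j$ be the mean of $\nu_j$, let $R^*=\max_jR_j$, and let $\mu_j=\mathbb E[R_j]$, with $\mu_1\ge\dots\ge\mu_m$.

Rewards are *deterministic* if each $\nu_j$ is a point mass, as in [11]. They are *finite-valued* if they lie in a fixed finite set. The arms are *independent* if the $\nu_j$ are.

Independent arms are *explorable* if $\Pr[R_i<\mu_j]>0$ for all $i\ne j$. This is the strict form of the condition in [11], and is called pairwise non-dominance in [14]. If instead $R_i>\mu_j$ almost surely, no agent is willing to be the first to pull arm $j$.

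### 2.1 Policies

A *policy* chooses an arm $a_t$ in each round $t$, using the history and private randomness. Agent $t$ sees only $t$ and the recommendation $a_t$. His expected reward is $u_t=\mathbb E[R_{a_t}]$. The *regret* of the policy is $\sum_t\rho_t$, where $\rho_t=\mathbb E[R^*]-u_t$.

Let $F(n)$ be the *first-best regret*, the least regret of any policy for $n$ agents. It is nondecreasing in $n$. For deterministic rewards $F(n)\le m$, since we can pull every arm once. For every prior, $F(n)\le14\sqrt{mn}$, because Thompson sampling achieves this bound [2, Theorem 1].

**Definition 1.** A policy is *IC* in round $t$ if $\mathbb E[(R_j-R_i)\mathbf 1\{a_t=j\}]\ge0$ for all $i,j$. It is IC if this holds in every round.

**Definition 2.** A policy is *efficient* if no policy, IC or not, weakly increases every $u_t$ and strictly increases one. Given positive weights $w_t$, a policy is *$w$-optimal* if it maximizes $\sum_tw_tu_t$ over all policies.

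Every $w$-optimal policy is efficient. For two arms, efficiency comes for free.

**Observation 1.** *If $m=2$, every regret-minimizing IC policy is efficient.*

*Proof.* The two IC constraints in round $t$ are $u_t\ge\mu_1$ and $u_t\ge\mu_2$. Hence a Pareto improvement of an IC policy is IC. ∎

Theorem 5 shows that this fails for three arms.

Let $f_{t,j}$ be the posterior mean of $R_j$ before round $t$, and let $f_t^*=\max_jf_{t,j}$. We write
$$v_t=\mathbb E[f^*_t],\qquad \ell_t=v_t-u_t,\qquad y_t=\mathbb E[R^*]-v_t .$$
Thus $\rho_t=\ell_t+y_t$. Here $\ell_t\ge0$ is the *sacrifice* that agent $t$ makes for exploration, and $y_t\ge0$ is his loss from missing information. By Jensen's inequality, $y_t$ is nonincreasing. The *lead* of arm $j$ is
$$G_{t,j}=\mathbb E\Big[\big(f_{t,j}-\max_{i\ne j}f_{t,i}\big)_+\Big].$$

A policy is *$\varepsilon$-myopic* in round $t$ if $f_{t,a_t}\ge f_t^*-\varepsilon$ almost surely. *Myopic* means $0$-myopic. A myopic round is automatically IC.

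**Definition 3.** Let $N\ge1$, $\varepsilon\in[0,1]$ and $\gamma\in(0,1]$. A prior has *margin* $(N,\varepsilon,\gamma)$ if the following holds for every $n$. Each policy that is $\varepsilon$-myopic in all rounds $t\le N$ is IC in those rounds, and has $G_{t,j}\ge\gamma$ for all $j$ and all $t>N$.

In words, after a nearly myopic opening, each arm has some chance of holding a lead whatever the policy does next.

## 3 Mechanism

### 3.1 Intuition

Consider two independent arms with deterministic rewards. Let $R_1=0$ with a small probability $p$, and $R_1=1/2$ otherwise. Let $R_2=1$ with probability $1/4$, and $R_2=0$ otherwise. When $R_1=1/2$, exploring arm 2 costs $1/4$ and gains $1/8$ in every later round. A principal with equal weights and many agents explores at once, and agent 2 refuses to follow her.

Now give agent $t$ weight $w_t$. Postponing the experiment from round $t$ to round $t+1$ saves $(w_t-w_{t+1})/4$ and forgoes $w_{t+1}/8$. If $w_{t+1}=\frac23w_t$, the principal is indifferent. She is then content to spread the exploration over many rounds, as incentives require.

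With many arms, we have no useful description of the $w$-optimal policies, and one weight per round must control $m(m-1)$ constraints. We therefore control only the sacrifice $\ell_t$. If it is smaller than every lead, all constraints hold. We treat the discount factor $d_t=w_{t+1}/w_t$ as a price, which falls below $1$ only when the sacrifice reaches its limit.

The danger is that this discounting accumulates until the principal stops caring about the future. The key step is to bound it. The principal can always delay her whole plan by one round. If she makes a sacrifice although she is impatient, then information must be arriving quickly, and there is only a bounded amount of it to gain.

This alone gives regret within a constant factor of first-best. To remove the factor, we insert a short phase that ends with a steep discount. The principal then learns as if this phase were the whole horizon. Afterwards little information is missing, so the remaining weights are nearly equal.

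### 3.2 Mechanism

Fix a margin $(N,\varepsilon,\gamma)$. The *welfare weights mechanism* (WWM) is defined as follows.

0. Let $L=\lfloor F(n)/\gamma\rfloor+1$ and $T=\min\{N+L,n\}$. Rounds up to $N$ form the *opening*, rounds $N+1,\dots,T$ the *short phase*, and rounds $T+1,\dots,n$ the *long phase*. The phases may be empty. Round $t$ is *free* if $N<t<n$ and $t\ne T$.
1. Set $d_n=0$. For $t<n$, set $d_t=\varepsilon$ if $t\le N$ and $d_t=\gamma/L$ if $t=T$. For free $t$, the factor $d_t\in[\gamma,1]$ is chosen in step 3.
2. Define weights by $w_{t+1}=d_tw_t$, with $w_t=0$ for $t>n$.
   - (a) If $\varepsilon>0$, start from $w_1=1$. A *best response* is a $w$-optimal policy.
   - (b) If $\varepsilon=0$, start from $w_{N+1}=1$. A *best response* maximizes $u_1$, then $u_2$, and so on through the opening. Subject to this, it maximizes $\sum_{t>N}w_tu_t$.
3. Choose the free factors and a best response $\pi$ so that in every free round
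$$\ell_t\le\gamma,\qquad\text{and}\qquad \ell_t=\gamma\ \text{ if }d_t<1. \tag{1}$$
4. Recommend arms according to $\pi$.

## 4 Analysis

**Theorem 1 (Main Result).** *Suppose that rewards lie in $[0,1]$ and one of the following holds.*

- *(A) The arms are independent and explorable, and no $R_j$ is constant.*
- *(B) Rewards are deterministic or Bernoulli, and $(R_1,\dots,R_m)$ has a density on $[0,1]^m$ that is bounded above and away from zero.*

*Then there are $N$ and $\gamma>0$, depending only on the prior, such that for every $n$ some policy is IC, is efficient, and has regret at most*
$$F(n)+N+\frac4\gamma\big(F(L)+1\big),\qquad L=\lfloor F(n)/\gamma\rfloor+1. \tag{2}$$
*This is $F(n)+O(1+\sqrt{F(n)})$ in general, and $O(1)$ for deterministic rewards.*

*Suppose in addition that rewards are finite-valued, or that (A) holds with deterministic rewards and distinct $\mu_j$. Then the policy can be taken $w$-optimal for weights $w_1\ge\dots\ge w_n>0$ with $w_1/w_n=O(1+F(n))$.*

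Implied constants depend only on the prior. We first treat incentives and then regret, for any prior with a margin. After that we show that the priors in Theorem 1 have margins.

**Theorem 2.** *For every prior with a margin, WWM is well defined, efficient and IC.*

The proof consists of four lemmas.

**Lemma 1.** *The set $\mathcal K$ of vectors $(u_1,\dots,u_n,v_1,\dots,v_n)$ generated by policies is convex and compact.*

*Proof.* We use the sequence form [15]. For a sequence $\sigma$ of arms, let $\mathcal F_\sigma$ be generated by the tape entries that $\sigma$ reads. Let $x_\sigma$ be the probability, given the tapes, that the policy begins with $\sigma$. Then
$$x_\emptyset=1,\qquad x_\sigma\ge0,\qquad \sum_jx_{\sigma j}=x_\sigma,\qquad x_{\sigma j}\text{ is }\mathcal F_\sigma\text{-measurable}.$$
Conversely, every such family comes from the policy that pulls $j$ after $\sigma$ with probability $x_{\sigma j}/x_\sigma$.

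These families form a closed, bounded, convex subset of a finite product of $L^2$ spaces. This set is therefore weakly compact. Moreover,
$$u_t=\sum_{|\sigma|=t-1}\sum_j\mathbb E[x_{\sigma j}R_j],\qquad v_t=\sum_{|\sigma|=t-1}\mathbb E\Big[x_\sigma\max_j\mathbb E[R_j\mid\mathcal F_\sigma]\Big]$$
are weakly continuous linear functionals of the family. ∎

Our comparisons between policies will discard some observations. Given the $\nu_j$, unread tape entries are independent samples. So discarding an observation does not change the joint law of the $\nu_j$ and the observations that are kept.

**Lemma 2.** *Let $\pi$ be a best response, and let $t\le n$ be a round for which $w_t$ is defined. For every event $E$ determined by $a_t$ and the history before round $t$,*
$$\sum_{r=t}^n(w_r-w_{r+1})\,\mathbb E[R_{a_r}\mathbf 1_E]\ \ge\ w_t\,\mathbb E[f_t^*\mathbf 1_E]. \tag{3}$$
*In particular, $\pi$ is $d_t$-myopic in round $t$.*

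*Proof.* Modify $\pi$ on $E$ as follows. In round $t$, pull an arm attaining $f_t^*$ and discard its reward. Then continue $\pi$ one round late, starting with the arm $a_t$ that it had chosen. Earlier rounds are unaffected. Since $\pi$ is a best response,
$$\sum_{r=t}^nw_r\,\mathbb E[R_{a_r}\mathbf 1_E]\ \ge\ w_t\,\mathbb E[f_t^*\mathbf 1_E]+\sum_{r=t}^nw_{r+1}\,\mathbb E[R_{a_r}\mathbf 1_E],$$
which is (3).

The coefficients in (3) are nonnegative, and those with $r>t$ sum to $d_tw_t$. Bounding the corresponding rewards by $1$ gives
$$\mathbb E[(f^*_t-f_{t,a_t})\mathbf 1_E]\le d_t\Pr[E].$$
Taking $E=\{f_t^*-f_{t,a_t}>d_t\}$ shows that this event is null. ∎

**Lemma 3.** *For every policy and all $i\ne j$, we have $\mathbb E[(R_j-R_i)\mathbf 1\{a_t=j\}]\ge G_{t,j}-\ell_t$.*

*Proof.* Let $g=\max_{k\ne j}f_{t,k}$. The left side is at least $\mathbb E[(f_{t,j}-g)\mathbf 1\{a_t=j\}]$. Since $(f_{t,j}-g)_+=f_t^*-g$, the right side equals $\mathbb E[f_{t,a_t}-g]$. The two integrands agree when $a_t=j$. Otherwise the first is zero and the second is nonpositive. ∎

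**Lemma 4.** *There are free factors and a best response satisfying (1).*

*Proof.* Let $\mathcal D$ be the cube of possible free factors. For $d\in\mathcal D$, let $B(d)\subseteq\mathcal K$ consist of the vectors of best responses. These maximize a linear function, with coefficients continuous in $d$, over a fixed compact convex set. That set is $\mathcal K$ in case (a), and the face of $\mathcal K$ selected by the opening in case (b).

For $z=(u,v)\in\mathcal K$, let $Q(z)\subseteq\mathcal D$ be the set of maximizers of
$$d'\mapsto\sum_{t\text{ free}}d'_t\,\big(\gamma-(v_t-u_t)\big).$$
The correspondence $(d,z)\mapsto Q(z)\times B(d)$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

Take a policy that realizes this fixed point, and a free round $t$. If $\ell_t<\gamma$, then $d_t=1$. If $\ell_t>\gamma$, then $d_t=\gamma$, and Lemma 2 gives the contradiction $\ell_t\le\gamma$. ∎

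*Proof of Theorem 2.* Lemma 4 shows that WWM is well defined. A Pareto improvement would increase its objective in either case of step 2, so WWM is efficient.

WWM is $\varepsilon$-myopic in the opening. In case (a) this follows from Lemma 2. In case (b), switching to a myopic choice in round $t$ would otherwise increase $u_t$ without changing earlier rewards. By Definition 3, the opening is IC and $G_{t,j}\ge\gamma$ afterwards.

For every $t>N$ we have $\ell_t\le\gamma$. This follows from (1) in free rounds, and from Lemma 2 in rounds $T$ and $n$. Lemma 3 now shows that these rounds are IC. ∎

We turn to regret. The next lemma bounds the total discounting in a phase by the information missing at its start.

**Lemma 5.** *Let $s,\dots,s'$ be the rounds of the short phase or of the long phase. Then*
$$\sum_{t=s}^{s'-1}\Big(\frac1{d_t}-1\Big)\le\frac{y_s}\gamma .$$

*Proof.* Define
$$A_t=\frac1{w_t}\sum_{r=t}^n(w_r-w_{r+1})\rho_r .$$
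The coefficients sum to one. So (3), with $E$ the whole space, gives $0\le A_t\le y_t$. Also,
$$A_t=(1-d_t)\rho_t+d_tA_{t+1}\qquad(t<n).$$

Every round $t$ with $s\le t<s'$ is free. If $d_t<1$, then (1) gives $\rho_t=y_t+\gamma\ge A_t+\gamma$. Substituting this and rearranging yields
$$A_t-A_{t+1}\ge\gamma\Big(\frac1{d_t}-1\Big).$$
If $d_t=1$, both sides are zero. Summing over $t$ bounds the total by $(A_s-A_{s'})/\gamma\le y_s/\gamma$. ∎

**Theorem 3.** *For every prior with margin $(N,\varepsilon,\gamma)$, the regret of WWM is at most (2). If $\varepsilon>0$, then $w_1/w_n\le\varepsilon^{-N}e^{2/\gamma}L/\gamma$.*

*Proof.* The opening contributes at most $N$. For a phase $s,\dots,s'$ and a round $t$ in it, let
$$Z_t=\frac1{w_t}\sum_{r=t}^{s'}w_r\rho_r .$$
Then $\rho_t=Z_t-d_tZ_{t+1}$ for $t<s'$, and $\rho_{s'}=Z_{s'}$. Since $1-d_t\le1/d_t-1$, Lemma 5 gives
$$\sum_{t=s}^{s'}\rho_t=Z_s+\sum_{t=s}^{s'-1}(1-d_t)Z_{t+1}\le\Big(1+\frac{y_s}\gamma\Big)\max_tZ_t. \tag{4}$$

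*Case 1: the short phase.* Fix $t$ in this phase and let $k=T-t+1\le L$. Consider the following deviation. In rounds $t,\dots,T$, run a first-best policy for $L$ agents from scratch. Then discard its observations and resume $\pi$ from where it stopped, $k$ rounds late. Since $\pi$ is a best response and the weights are nonincreasing,
$$\sum_{r=t}^nw_r\rho_r\ \le\ w_tF(L)+\sum_{r=t}^nw_{r+k}\rho_r\ \le\ w_tF(L)+k\,w_{T+1}+\sum_{r=T+1}^nw_r\rho_r .$$
By step 1, $k\,w_{T+1}\le\gamma w_T\le w_t$. Hence $Z_t\le F(L)+1$. By (4), the regret $P$ of the short phase satisfies
$$P\le\frac2\gamma\big(F(L)+1\big).$$

*Case 2: the long phase.* From any round $t$, the principal can run a first-best policy for $n$ agents from scratch. Hence $Z_t\le F(n)$.

If the long phase is nonempty, the short phase has exactly $L$ rounds. Each of them has $\rho_t\ge y_t\ge y_{T+1}$, so $y_{T+1}\le P/L$. By (4) and $\gamma L>F(n)$, the regret of the long phase is at most
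$$\Big(1+\frac P{\gamma L}\Big)F(n)\le F(n)+P .$$

The total is at most $N+F(n)+2P$, which proves (2). Finally, $\ln(1/d)\le1/d-1$, so by Lemma 5 the weights fall by a factor of at most $e^{1/\gamma}$ within each phase. They fall by at most $\varepsilon^{-N}$ over the opening, and by $L/\gamma$ between the phases. ∎

*Remark 1.* The proof also gives $\ln(w_{T+1}/w_n)\le P/(\gamma L)=O(L^{-1/2})$. So if $F(n)\to\infty$, all but the first $O(F(n))$ agents receive asymptotically equal weights. The overhead in (2) can also be far below $\sqrt{F(n)}$. If $F(n)=O(\log^2n)$, it is $O((\log\log n)^2)$.

It remains to find margins. We use Ville's inequality: a nonnegative martingale started at $x$ ever reaches $c>0$ with probability at most $x/c$. Thus, for $0<\eta\le1$, a martingale in $[0,1]$ started at $x$ stays below $x+\eta$ forever with probability at least $\eta/2$. The same holds for staying above $x-\eta$.

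**Theorem 4.** *Under (A) or (B), the prior has a margin. Under the additional assumption of Theorem 1, it has a margin with $\varepsilon>0$.*

*Proof.* In Cases 1 and 2 we take $\varepsilon=0$, so only the leads need to be bounded. We do this for a fixed arm $j$, and then take the largest $N$ and the smallest $\gamma$ over $j$.

*Case 1: assumption (A).* Let $M_i(k)=\mathbb E[R_i\mid X_{i,1},\dots,X_{i,k}]$. These martingales are independent across arms, and $f_{t,i}=M_i(k)$ when arm $i$ has been pulled $k$ times. The tape determines $R_i$, so $M_i(k)\to R_i$ almost surely. By explorability, there is a $K$ such that
$$p:=\prod_{i\ne j}\Pr[M_i(K)<\mu_j]>0 .$$

Since $\operatorname{Cov}(X_{j,1},R_j)=\operatorname{Var}(R_j)>0$, the variable $M_j(1)$ is not constant. So $\Pr[M_j(1)\ge\mu_j+3\eta]>0$ for some $\eta>0$. By Ville's inequality,
$$q:=\Pr[M_j(k)\ge\mu_j+2\eta\text{ for all }k\ge1]>0 .$$

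Let $N=(m-1)K+1$. Suppose that $M_i(K)<\mu_j$ for all $i\ne j$. Then a myopic opening pulls each such arm at most $K$ times before it pulls $j$. So with probability at least $p$, arm $j$ is first pulled in some round $\tau\le N$. In that round, myopia implies $f_{\tau,i}\le\mu_j$ for all $i$.

Condition on the history and the choice in round $\tau$. The tapes remain independent, and that of arm $j$ is unread. With probability at least $q(\eta/2)^{m-1}$, the martingale $M_j$ stays at or above $\mu_j+2\eta$ after its first step, while every other $M_i$ stays below $\mu_j+\eta$ from its current position on. Arm $j$ then leads by at least $\eta$ in every later round, whichever arms are pulled. Hence
$$G_{t,j}\ge pq(\eta/2)^{m-1}\eta\qquad(t>N).$$

*Case 2: assumption (B).* Let the density lie in $[1/\kappa,\kappa]$, and put $\lambda=\kappa^{-2}$. Now let $M_i(k)$ denote the posterior mean under the uniform prior. After any history, the true posterior has a density in $[\lambda,1/\lambda]$ relative to the posterior under the uniform prior. So if arm $i$ has been pulled $k$ times,
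$$\lambda M_i(k)\le f_{t,i}\le \frac{M_i(k)}\lambda,\qquad \lambda(1-M_i(k))\le1-f_{t,i}\le\frac{1-M_i(k)}\lambda .$$

Let $\xi=\lambda^2/4$, and choose $K$ with $1/(K+2)\le\xi/2$. Let $E$ be the event that both of the following hold.

- For each $i\ne j$, we have $M_i(k)\le1/2$ for all $k$, and $M_i(k)\le\xi$ for all $k\ge K$.
- We have $M_j(k)\ge1/2$ for all $k$, and $M_j(k)\ge1-\xi$ for all $k\ge K$.

This event has positive probability under the uniform prior, and hence under the true prior. For deterministic rewards this is immediate. For Bernoulli rewards, let the tape of $j$ begin with $K$ ones and the others with $K$ zeros, and apply Ville's inequality.

On $E$, we always have $f_{t,j}\ge\lambda/2$, whereas $f_{t,i}\le\lambda/4$ once arm $i\ne j$ has been pulled $K$ times. So a myopic opening of length $N=mK$ pulls $j$ at least $K$ times. From then on $f_{t,j}\ge1-\lambda/4$, while $f_{t,i}\le1-\lambda/2$ for $i\ne j$. Hence $G_{t,j}\ge\lambda\Pr[E]/4$ for $t>N$.

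*Case 3: finite-valued rewards.* Take $N$ and $\gamma$ from Case 1 or 2. There are finitely many histories of length less than $N$. Let $\varepsilon\in(0,1]$ be smaller than every positive difference of posterior means that they produce. An $\varepsilon$-myopic opening is then myopic.

*Case 4: assumption (A), deterministic rewards, distinct means.* Choose $\Delta>0$ so that $\mu_i-\mu_{i+1}\ge\Delta$ and $\Pr[R_i\le\mu_m-\Delta]>0$ for all $i<m$. The events
$$E_j=\{R_i\le\mu_j-\Delta\text{ for }i<j,\quad R_j\ge\mu_j,\quad R_i\le\mu_i\text{ for }i>j\}$$
have positive probability. Set
$$N=m-1,\qquad \varepsilon=\gamma=\Delta\min_j\Pr[E_j].$$
Since $E_1$ and $E_2$ are disjoint, $\varepsilon<\Delta$.

Consider an $\varepsilon$-myopic opening. By induction, $a_t\le t$ for $t\le N$: arm $t$ is still unpulled, and its mean exceeds that of every later arm by at least $\Delta$. On $E_j$, a second induction shows that rounds $1,\dots,j-1$ pull arms $1,\dots,j-1$ in order. From round $j$ on, we then have $f_{t,j}\ge\mu_j$ and $f_{t,i}\le\mu_j-\Delta$ for all $i\ne j$, whichever arms are pulled.

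Thus $G_{t,j}\ge\gamma$ whenever $t\ge j$. This covers all arms when $t>N$. When $t\le N$, it covers every arm that is recommended, and $\ell_t\le\varepsilon=\gamma$. By Lemma 3, the opening is IC. ∎

Theorems 2, 3 and 4 prove Theorem 1. The two simplified forms of (2) follow from $F(L)\le14\sqrt{mL}$ and, for deterministic rewards, from $F\le m$.

**Corollary 1.** *Let $\pi$ be the $w$-optimal policy in the last part of Theorem 1. Suppose that the principal is known to have payoff $\sum_tw_tR_{a_t}$ and cannot commit. Then $\pi$, together with obedience by the agents, is a Bayes–Nash equilibrium whose regret is at most (2).*

*Proof.* Let each agent obey every recommendation that has positive probability in his round, and treat any other message as a fixed one of these. This is optimal for him because $\pi$ is IC. Any deviation by the principal induces some policy for pulling arms, and no policy gives her more than $\pi$. ∎

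The agents still need to know the principal's objective. They no longer need any assurance about how she uses her private data.

## 5 Limits on Achieving Efficiency

We show that two features of Theorem 1 are unavoidable. First, some assumption on correlated priors is needed, even when every arm can be explored quickly.

**Theorem 5.** *There is a correlated three-arm instance with deterministic rewards in which, for every $n$, some IC policy has regret at most $3$ and every efficient IC policy has regret at least $n/7$.*

*Proof.* In state I, which has probability $3/4$, let $(R_1,R_3)=(1/2,0)$. In state II, let $(R_1,R_3)=(0,3/5)$. Independently, let $R_2=1$ with probability $1/3$, and $R_2=0$ otherwise. Every IC policy starts with arm 1, which reveals the state.

*An IC policy.* In round 2, recommend arm 2 throughout state II and on a part of state I of probability $1/4$. Given this recommendation, arms 1 and 3 have means $1/4$ and $3/10$, both below $1/3$.

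In round 3, explore arm 2 on the remaining probability $1/2$. In all other cases, and in all later rounds, recommend the best arm of known reward. These other recommendations are myopic. In round 3, the constraint for arm 2 against arm 3 has only nonnegative terms. Against arm 1 it reads
$$\tfrac14\cdot\tfrac13\cdot\tfrac12+\tfrac14\cdot\tfrac13\cdot1-\tfrac12\cdot\tfrac16=\tfrac1{24}>0 .$$
So the policy is IC, and it has no regret after round 3.

*Efficient IC policies.* After round 1, an efficient policy recommends the best arm of known reward, except when it first pulls arm 2. Any other choice could be improved without losing information. The policy is therefore described by the law, in each state, of the time of that first pull.

Suppose that arm 2 is ever pulled, and let $t$ be the earliest round in which this has positive probability. Let $\alpha$ and $\beta$ be the probabilities of pulling it in round $t$ together with state I and state II, respectively. The constraint against arm 1 gives $(\alpha+\beta)/3\ge\alpha/2$. Hence $\beta>0$ and $\alpha\le2\beta\le1/2$. So in state I, some later time $s\in\{t+1,\dots,n,\infty\}$ has positive probability.

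In state I, the first pull costs $1/6$ in its own round and gains $1/6$ in each later round. In state II, it costs $4/15$ and gains $2/15$. For small $\zeta>0$, move probability $3\zeta$ from $s$ to $t$ in state I, and probability $2\zeta$ from $t$ to $s$ in state II. The effects are as follows.

- Agent $t$ gains $\zeta/30$.
- Each agent strictly between $t$ and $s$ gains $7\zeta/30$.
- Agent $s$, if there is one, gains $\zeta/5$.

Nobody else is affected, which contradicts efficiency. So arm 2 is never pulled, and every round has regret at least
$$\tfrac13\big(\tfrac34\cdot\tfrac12+\tfrac14\cdot\tfrac25\big)=\tfrac{19}{120}>\tfrac17. \qquad ∎$$

Second, the ratio of the weights cannot be bounded independently of the prior.

**Theorem 6.** *In the two-arm instance of Section 3.1 with $0<p\le1/4$, suppose that a $w$-optimal policy is IC and has regret less than $n/32$. Then $\max_tw_t/\min_tw_t\ge1/(6p)$.*

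*Proof.* Round 1 pulls arm 1. Let $x_t$ be the probability that $R_1=1/2$ and arm 2 is pulled before round $t$. The IC constraint for arm 2 gives
$$\frac{x_{t+1}-x_t}4\le\frac p4+\frac{x_t}8,\qquad\text{that is,}\qquad x_{t+1}+2p\le\tfrac32(x_t+2p).$$

If $x_{n+1}<1/2$, then with probability at least $1/4$ we have $R_1=1/2$ and arm 2 is never pulled. That would give regret at least $n/32$. Hence $x_{n+1}\ge1/2$, and the number $k$ of rounds in which $x_t$ increases satisfies $(3/2)^k\ge1/(4p)$.

Let $t<t'$ be two such rounds. Both are optimal times to explore when $R_1=1/2$, so
$$\frac{w_t-w_{t'}}4=\frac18\sum_{t<r\le t'}w_r\ge\frac{w_{t'}}8 .$$
Thus $w_t\ge\frac32w_{t'}$, and the weights vary by a factor of at least $(3/2)^{k-1}\ge1/(6p)$. ∎

## 6 Future Work

The main open problem is computational: can suitable weights, and a best response to them, be found efficiently for natural priors? Our regret overhead is polynomial in $1/\gamma$, and it would be interesting to know whether efficient mechanisms can make it logarithmic. Our weights also depend on the number of agents, and we have not treated unbounded rewards. Finally, Theorems 1 and 5 leave room for an exact characterization of the correlated priors under which efficiency, incentives and learning are compatible.
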